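# On the return of efficiency in a model economy whose consumers misjudge the normal price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model economy of De Martino and Marsili, $N$ adaptive consumers choose among $S$ random bundles of goods from $P$ sellers and judge prices against one correctly tuned threshold. We ask whether they can still equalize average prices when their thresholds are wrong or differ. For fixed $S\ge2$ and bundle density, thresholds independent of the bundles, and $P\to\infty$, we prove that they do so above an explicit population $N_c\propto P^2$. This value is sharp if the thresholds are pairwise distinct, or share a value outside a window of width of order $P^{-1/2}$. If all thresholds are a fixed distance from the correct one, both price dispersion and price fluctuations at $N=N_c$ are negligible compared with those of blind choice.

**Keywords:** adaptive consumers, Minority Game, efficiency, sharp threshold

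## 1. Introduction

Buyers who avoid expensive sellers are expected to level the prices in a market. An adaptive buyer, however, needs a yardstick to decide what is expensive. Real buyers have no reason to agree on this yardstick or to get it right. It is therefore natural to ask whether efficiency in agent-based models is produced by learning, or by the information that the modeler has placed in the yardstick.

The economy of De Martino and Marsili [1], a relative of the batch Minority Game [2], is well suited to this question. Each good belongs to each bundle with probability $1-q$, and a good is perceived as costly when its demand exceeds a threshold $k$. The economy is efficient when all sellers receive the same average demand. For $S=2$ and $k=1-q$, mean-field theory places the onset of efficiency at $N\simeq2.96P$. Other thresholds are set aside in [1].

They have been studied in closely related El Farol models, by statistical mechanics methods and with $N$ proportional to $P$. Challet, Marsili and Ottino [3] found that the efficient phase requires a common threshold within order $P^{-1/2}$ of the mean demand. De Sanctis and Galla [4] found that arbitrarily weak heterogeneity of the thresholds reduces fluctuations and removes the transition (see also the review [5]).

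Here we prove that the transition survives on a different scale. The common price level shifts, but exact equality among sellers sets in at

$$N_c=\frac{4\pi\,q(1-q)}{e_S^2}\,P^2,\tag{1}$$

where $e_S$ is the expected maximum of $S$ independent standard Gaussians. For $S=2$ and $q=1/2$ this is $\pi^2P^2$.

Above $N_c$ the economy is efficient for any thresholds chosen independently of the bundles. Below $N_c$ it is inefficient if the thresholds are distinct, however close they are, or if they share a value outside the window just mentioned (Theorem 1). When few thresholds lie near the resulting price level, we obtain the price dispersion from an equation involving a theta function (Theorem 2).

The picture is simplest when every threshold is a fixed distance from $1-q$. In units of $q(1-q)/N$, and with $\beta=\lim N/N_c$, the dispersion is then $(1-\sqrt\beta)_+^2$. The fluctuations are at most of order $(\beta-1)_+$, and exactly of this order for flat initial conditions (Theorem 3). For flat initial conditions and irrational $\sqrt\beta>1$ they equal $\beta-1$, if the large-system limit precedes the time average (Theorem 4).

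The mechanism uses the fact that a seller is either visited or not. A consumer who finds everything expensive buys her smallest bundle, and one who finds everything cheap buys her largest. Such consumers ignore price differences, like the non-adaptive "producers" of [6]. But sizes are integers, so a fraction of order $P^{-1/2}$ of the consumers own two preferred bundles of equal size. Their thresholds cancel from the comparison, and this small group does all the arbitrage.

## 2. Model definitions

Consumer $i$ owns bundles $\mathbf q_{ig}\in\{0,1\}^P$, $g=1,\dots,S$. All entries are independent and equal $1$ with probability $p=1-q\in(0,1)$. We put $\sigma^2=pq$. The dynamics is that of [1], with an individual threshold $k_i$:

$$g_i(t)=\arg\max_gU_{ig}(t),\qquad D(t)=\frac1N\sum_i\mathbf q_{ig_i(t)},$$

$$U_{ig}(t+1)=U_{ig}(t)-\frac1P\,\mathbf q_{ig}\cdot\big(D(t)-k_i\mathbf 1\big).\tag{2}$$

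Here $\mathbf 1=(1,\dots,1)$, time starts at $t=0$, and ties go to the lowest label. Prices are identified with demands. The initial condition $U_{ig}(0)=0$ is called *flat*.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We shall see that the time average $D^*$ of $D(t)$ always exists. Our observables are the dispersion and the fluctuations,

$$H=\frac1P|\Pi D^*|^2,\qquad \Delta=\limsup_{T\to\infty}\frac1{PT}\sum_{t<T}|D(t)-D^*|^2.\tag{3}$$

In [1], $H$ measures deviations from $p$. Wrong thresholds move the common level, so we measure deviations from the actual mean over sellers. Then $H=0$ still means that no seller is cheaper than another. The natural unit for both observables is $\sigma^2/N$, the variance of one seller's demand under blind choice.

The thresholds are deterministic and may depend on $P$. Random thresholds independent of the bundles are covered by conditioning. We shall use two conditions.

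- **(T1)** For some fixed $\epsilon_0>0$, the largest number of consumers sharing one threshold in the window $|k-p|\le(e_S+\epsilon_0)\sigma/\sqrt P$ is $o(N/\sqrt P)$.
- **(T2)** $\min_i|k_i-p|$ is bounded away from zero.

Condition (T1) holds for pairwise distinct thresholds, for a common threshold outside the window, and under (T2).

Throughout, $S\ge2$ and $q$ are fixed, $P\to\infty$ and $N\ge P$. "With high probability" (whp) means with probability tending to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. Positive constants $c,C$ depend only on $q$ and $S$ unless we say otherwise.

## 3. Reduction to a static problem

Write $\ell_{ig}=\mathbf q_{ig}\cdot\mathbf 1$ for the size of a bundle, and let $u_{ig}=\Pi\mathbf q_{ig}$. At a demand vector $D$ with mean entry $d$, the perceived cost of the bundle is

$$c_{ig}(D)=u_{ig}\cdot\Pi D+(d-k_i)\ell_{ig}.\tag{4}$$

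A *profile* $x$ gives each consumer a probability vector $(x_{ig})_g$. It generates the demand $D(x)=N^{-1}\sum x_{ig}\mathbf q_{ig}$, with mean entry $d(x)$. Consider the convex function

$$E(x)=\tfrac12|\Pi D(x)|^2+E_0(x),\qquad E_0(x)=\frac P2d(x)^2-\frac1N\sum_{i,g}k_ix_{ig}\ell_{ig}.$$

Its partial derivatives are $c_{ig}(D(x))/N$. Its minimizers are therefore the profiles that use only bundles of least cost at $D(x)$. They all generate the same demand, because $E$ is $\frac12|D(x)|^2$ plus a linear function.

That learning minimizes such a function is familiar from Minority Games [7]. Here it follows from the standard argument for the Frank–Wolfe method [8]. Let $\bar x_t$ be the frequencies of choices before day $t$. Then

$$U_{ig}(t)=U_{ig}(0)-\frac tP\,c_{ig}(D(\bar x_t)).$$

So the choices on day $t$ minimize the linearization of $E$ at $\bar x_t$ up to $O(1/t)$, with constants depending on the given finite economy. By convexity, $\mathcal E_t=E(\bar x_t)-\min E$ satisfies

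$$\mathcal E_{t+1}\le\frac t{t+1}\mathcal E_t+O(t^{-2}).$$

Hence $\mathcal E_t=O(t^{-1}\log t)$, and $D(\bar x_t)$ converges. Together with the formula for $U_{ig}(t)$, this gives the following.

**Lemma 1.** *For all initial utilities, $D^*$ exists and is the demand of any minimizer of $E$. A bundle that is not of least cost at $D^*$ is bought only finitely often.*

The gradients of $E$ and $E_0$ agree wherever $\Pi D(x)=0$. Consequently

$$H=0\iff\text{some minimizer of }E_0\text{ has }\Pi D(x)=0.\tag{5}$$

The function $E_0$ involves only the sizes. We therefore average over the disorder in two stages, first the sizes and then the contents of the bundles.

**Sizes.** Call *gap* the difference between a consumer's two smallest sizes, or between her two largest. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Integration by parts gives $e_S=S(S-1)\int\varphi^2\Phi^{S-2}$. Sum over the two extreme bundles and apply the local limit theorem for the binomial law. At either end,

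$$\mathbb P(\text{gap}=0)\sim f_P:=\frac{e_S}{2\sigma\sqrt P},\qquad\mathbb P(\text{gap}=j)\sim2f_P\quad\text{for fixed }j\ge1.\tag{6}$$

The factor $2$ appears because the pair of bundles is ordered when $j\geq1$.

Every binomial atom is at most $C/\sqrt P$. Hence $\mathbb P(\text{gap}=j)\le C/\sqrt P$ for all $j$, and three of a consumer's sizes lie within distance $L\geq1$ with probability at most $CL^2/P$. The extreme sizes have means $pP\pm(e_S+o(1))\sigma\sqrt P$ and variances $O(P)$. A size is *typical* if it is within $P^{2/3}$ of $pP$. This fails with probability at most $2e^{-2P^{1/3}}$.

**Contents.** Given the sizes, the bundles are independent uniform subsets. Each $u=u_{ig}$ is centered, with

$$|u|^2=\frac{\ell(P-\ell)}P,\qquad\mathbb E\,uu^{\mathsf T}=\frac{\ell(P-\ell)}{P(P-1)}\Pi,\qquad\mathbb E\,e^{u\cdot y}\le e^{|y|^2/4}.\tag{7}$$

For the last bound, separate the positive and negative entries of $y$ by Cauchy–Schwarz. Then use the negative association of sampling without replacement [9] and Hoeffding's lemma.

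The usual net argument [10] now shows that the matrix formed by $n$ of the vectors $u_{ig}$, chosen on the basis of the sizes, has norm at most $C\sqrt{n+P}$ whp. On that event,

$$\text{any }n'\text{ of these }n\text{ vectors have a sum of norm at most }C\sqrt{n'(n+P)}.\tag{8}$$

A *selection* picks at most one bundle per consumer, using only the sizes. Its *imbalance* $b$ is $1/N$ times the sum of the selected $u_{ig}$. Put $A=\sigma\sqrt{P/N}$. If two selections have $\lambda N$ bundles in common, their imbalances satisfy, whp,

$$b\cdot b'=(\lambda+o(1))A^2,\qquad\|b\|_\infty\le C\sqrt{\frac{\log P}N}.\tag{9}$$

Indeed, the common bundles contribute $\lambda N\sigma^2P+O(N\sqrt P)$ to $N^2b\cdot b'$. The products of distinct bundles are centered, have variance at most $P$, and are uncorrelated for different unordered pairs. They contribute $O(N\sqrt P)$. The second bound is Hoeffding's inequality.

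If $N$ is of order $P^2$, we also have

$$\max_{i,g}|u_{ig}\cdot b|=O\big(\sqrt{\log P/P}\big).\tag{10}$$

To see this, remove from $b$ the term $u_{ig}/N$, if it is present. It contributes at most $P/N$. The rest is independent of $u_{ig}$, so (7) and a union bound apply.

Call a unit vector $w\perp\mathbf 1$ *spread* if $\|w\|_\infty\le P^{-1/4}$.

**Lemma 2.** *Let $u,u'$ come from independent bundles of typical sizes, and put $a=u-u'$. Let $w$ be spread, and let $y$ be a unit vector orthogonal to $w$ and $\mathbf 1$. Every subsequential limit law of $(a\cdot w,a\cdot y)$ is that of an independent pair $(G,X)$. Here $G$ is Gaussian, both variables are centered with variance $2\sigma^2$, and $\mathbb EX^4\le C$. Moreover,*

$$\mathbb E\big[a\,1\{a\cdot w>\theta\}\big]=\gamma\,e^{-\theta^2/4\sigma^2}w+o(1),\qquad\gamma=\frac\sigma{\sqrt\pi},\tag{11}$$

*in norm, uniformly in $w$, $\theta$ and the sizes.*

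*Proof.* Let $J=\{\mu:|y_\mu|>P^{-1/16}\}$. Then $|J|\le P^{1/8}$ and $\sum_{\mu\in J}|w_\mu|\le P^{-1/8}$. Condition on both bundles on $J$. Outside $J$ they are uniform subsets of density $p+o(1)$, and all entries of $w$ and $y$ are $o(1)$.

Under these conditions a linear statistic with bounded variance is asymptotically Gaussian, by the central limit theorem for sampling without replacement [11]. Apply this to every linear combination of $a\cdot w$ and $a\cdot y$. The conditional mean of $a\cdot w$ is $o(1)$, and its conditional variance is $2\sigma^2+o(1)$. Its conditional covariance with $a\cdot y$ is $o(1)$, because $\sum_{\mu\notin J}w_\mu y_\mu$ and $\sum_{\mu\notin J}w_\mu$ are $o(1)$. This proves asymptotic independence, and moments converge by (7).

Thus the component of the left side of (11) along any such $y$ tends to zero. Its component along $w$ is $\mathbb E[G1\{G>\theta\}]+o(1)$. Uniformity holds because the sequences were arbitrary. ∎

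## 4. Stationary state: critical population and price dispersion

We first solve the problem posed by the sizes. All minimizers of $E_0$ have the same mean demand $d_0$. In each of them, consumers with $k_i<d_0$ buy their smallest bundles and consumers with $k_i>d_0$ their largest. Since $Pd_0$ lies between the population averages of the extreme sizes, $d_0$ is whp in the window of (T1).

Order the consumers so that $k_1\le\dots\le k_N$. For a given total size, it is optimal to give large bundles to high thresholds first. So there is a minimizer, determined by the sizes, with a pivot $i_0$ such that each $i<i_0$ buys one smallest bundle and each $i>i_0$ buys one largest bundle. For $i\ne i_0$, call the bundles of the corresponding extreme size *preferred*. In every minimizer of $E_0$, a consumer $i\neq i_0$ with $k_i\ne d_0$ buys only preferred bundles.

We divide the consumers into three classes:

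- A *rigid* consumer has one preferred bundle.
- A *flexible* consumer has exactly two, of typical size.
- All others, including the pivot, are *residual*. When (T1) is assumed, we also move the consumers with $k_i=d_0$ into this class.

By the estimates on sizes, the number $M$ of flexible consumers and the number of residual ones satisfy

$$M=(1+o(1))Nf_P,\qquad\#\text{residual}=o(N/\sqrt P).\tag{12}$$

The randomness of the pivot is harmless. By Kolmogorov's maximal inequality, the number of ties deviates from its mean by $O(\sqrt{Nf_P})$ simultaneously for all pivots.

Let $b$ be the imbalance of the rigid consumers' preferred bundles, and put $w=b/|b|$. By (9), $|b|\sim A$ and $w$ is spread whp. Given the sizes, $w$ is independent of the bundles of all other consumers.

For a flexible consumer, denote the two projected preferred bundles by $u_i,u_i'$, with the lower label first. Together, these consumers can add to $\Pi D$ any vector of $(M/N)K$, where

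$$K=\Big\{\frac1M\sum_{i\text{ flexible}}z_i:\ z_i\in[u_i,u_i']\Big\}\subset\mathbf 1^\perp.$$

The support function of $K$ is

$$\chi(y)=\frac1{2M}\sum_i\big[(u_i+u_i')\cdot y+|(u_i-u_i')\cdot y|\big].$$

Lemma 2 and the law of large numbers give $\chi(-w)=\gamma+o(1)$. So the flexible consumers can move the demand against $b$ by a distance $(1+o(1))R$, where

$$R=\gamma f_P=\frac{e_S}{2\sqrt{\pi P}},\qquad\frac RA=\sqrt{\frac N{N_c}}.\tag{13}$$

This identifies $N_c$. To cancel $b$ exactly, in all coordinates, we need the shape of $K$.

**Lemma 3.** *There are constants $0<c_1\le\gamma/2$ and $C_1\ge\gamma$ such that, if $M/P\to\infty$, the following hold whp, with balls taken in $\mathbf 1^\perp$.*

*(i) $K$ contains the ball of radius $c_1-o(1)$ about $sw$, for every $|s|\le\gamma-c_1$.*

*(ii) $K$ lies in the ball of radius $C_1+o(1)$ about $(C_1-\gamma)w$.*

*Proof.* Condition on the sizes and on $w$. Symmetrization and the contraction inequality [12] give

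$$\mathbb E\sup_{|y|=1}|\chi(y)-\mathbb E\chi(y)|\le C\sqrt{P/M}.$$

For a unit vector $y\perp\mathbf 1$, put $\alpha=|w\cdot y|$ and $\zeta=\sqrt{1-\alpha^2}$. By Lemma 2, the possible limits of $\frac12\mathbb E|(u_i-u_i')\cdot y|$ have the form

$$\gamma\alpha+\tfrac12\mathbb E\,\psi_\alpha(\zeta X),\qquad\psi_\alpha(x)=\mathbb E|\alpha G+x|-\alpha\mathbb E|G|.$$

Convexity gives $\psi_\alpha(x)\ge\psi_1(x)\ge c\min(x^2,|x|)$. Also $\psi_\alpha(x)\le\min(|x|,Cx^2/\alpha)$. The moment bounds on $X$ then place $\mathbb E\psi_\alpha(\zeta X)$ between two constant multiples of $\zeta^2$, and hence of $1-\alpha$. Therefore, uniformly in $y$,

$$c_1+(\gamma-c_1)|w\cdot y|-o(1)\le\chi(y)\le C_1-(C_1-\gamma)|w\cdot y|+o(1).$$

Comparing support functions proves both claims. ∎

Suppose that $N\ge(1+\epsilon)N_c$, so that $M/P\to\infty$. Let the rigid and residual consumers follow the ordered minimizer. By (9) and (12), they contribute $b+o(A)$ to $\Pi D$. To cancel this we need the point

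$$-\frac NM\big(b+o(A)\big)=-\gamma\sqrt{N_c/N}\,w+o(1)$$

to belong to $K$. It does, by Lemma 3(i). The flexible consumers' choices do not change $E_0$, so (5) gives $H=0$.

Suppose instead that $N\le(1-\epsilon)N_c$ and that (T1) holds. Every minimizer $x$ of $E_0$ satisfies

$$w\cdot\Pi D(x)\ge|b|-\frac MN\chi(-w)-\frac1N\sum_{i\text{ residual}}\max_g|u_{ig}\cdot w|.$$

The last term is $o(R)$ by (7), (12) and independence. The right side is thus $(1+o(1))A-(1+o(1))R$, which is positive by (13). Now (5) gives $H>0$. We have proved the following.

**Theorem 1.** *Fix $\epsilon>0$.*

*(a) If $N\ge(1+\epsilon)N_c$, then for any deterministic thresholds, $H=0$ whp.*

*(b) If $P\le N\le(1-\epsilon)N_c$ and (T1) holds, then $H>0$ whp.*

*Both statements hold simultaneously for all initial utilities.*

The window in (T1) cannot be narrowed, in agreement with [3]. Suppose that $N/P\to\infty$. The uniform deviation bound used in Lemma 3, applied to the vectors $\mathbf q_{i1}-p\mathbf 1$ and $\mathbf q_{i2}-p\mathbf 1$, shows that the attainable demands contain a ball of radius $c$ about $p\mathbf 1$. They also contain points within $o(1)$ of $(p\pm e_S\sigma/\sqrt P)\mathbf 1$, obtained when everyone buys an extreme bundle. By convexity they contain $k\mathbf 1$ whenever $|k-p|\le(e_S-\epsilon)\sigma/\sqrt P$. For such a common threshold $E=\frac12|D-k\mathbf 1|^2+\text{const}$, so $H=0$ already for $N\gg P$.

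We turn to the value of $H$ when $N/N_c\to\beta\in(0,1]$. Put $\kappa_i=(k_i-p)\sqrt P/\sigma$, and assume the following.

- **(T3)** The empirical law of the $\kappa_i$ converges weakly on $[-\infty,\infty]$ to a law $\nu$. There is a number $m$ such that $m=e_S\int\operatorname{sign}(\kappa-m)\,d\nu$ and
$$\omega(\eta):=\limsup_{P\to\infty}\frac{\sqrt P}N\,\#\{i:|\kappa_i-m|\le\eta\}\longrightarrow0\quad\text{as }\eta\downarrow0.$$

The number $m$ will be the rescaled price level. Note that $\nu$ gives no mass to a neighborhood of $m$. Let $\vartheta(y)=\sum_{j\in\mathbb Z}e^{-\pi j^2y}$, with $\vartheta(\infty)=1$, and define

$$F(h)=h+\sqrt\beta\int\vartheta\!\left(\frac{\beta(\kappa-m)^2}{e_S^2h^2}\right)d\nu(\kappa).\tag{14}$$

This function is continuous and strictly increasing, with $F(0^+)=\sqrt\beta$ and $F(1)>1$.

We locate $D^*$ by means of a trial vector $D^\circ$. Let $x^\circ$ use only bundles of least cost at $D^\circ$. Adding the optimality inequalities at $D^\circ$ and at $D^*$ gives $(D^*-D(x^\circ))\cdot(D^*-D^\circ)\le0$. Therefore

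$$|D^*-D^\circ|\le|D(x^\circ)-D^\circ|.\tag{15}$$

Fix $h>0$ and a small $\eta>0$. In this calculation a consumer prefers her smallest size if $\kappa_i<m$, and her largest otherwise. Let $d^\circ$ be the mean demand when everyone buys that size. By (T3),

$$d^\circ=p+\frac{\sigma(m+o(1))}{\sqrt P}.$$

Put $L=\log P$. Call a consumer *exceptional* if $|\kappa_i-m|\le\eta$, or if three of her sizes are within $L$ of the preferred one. These consumers form a fraction at most $(\omega(\eta)+o(1))/\sqrt P$. Call the others *near* if their gap is at most $L$, and *far* otherwise. All but a fraction $O(L/\sqrt P)$ of the consumers are far, and whp all sizes are typical.

Let $b^\circ$ be the imbalance of the far consumers' preferred bundles. Take

$$D^\circ=d^\circ\mathbf 1+hb^\circ,\qquad w^\circ=b^\circ/|b^\circ|.$$

If $|\kappa_i-m|>\eta$, each unit of departure from the preferred size costs

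$$\delta_i=|d^\circ-k_i|\ge\frac{\sigma\eta}{2\sqrt P}.$$

By (10), a departure larger than $L$ never pays. So the far consumers keep their preferred bundles and contribute exactly $b^\circ$ to $\Pi D(x^\circ)$.

A near consumer with gap $j$ switches from her preferred bundle $u$ to the next one $u'$ when

$$(u-u')\cdot w^\circ>\frac{j\delta_i}{h|b^\circ|}.$$

Given the sizes, her bundles are independent of $b^\circ$. Use (11) and $|b^\circ|^2\sim e_S^2/(4\pi\beta P)$. For fixed $j$, her mean projected purchase is

$$-\gamma\exp\!\left(-\frac{\pi j^2\beta(\kappa_i-m)^2}{e_S^2h^2}\right)w^\circ+o(1).$$

For all $j$, this mean has norm at most $Ce^{-c'j^2}$ by (7) and Cauchy–Schwarz, where $c'$ depends also on $h,\eta,\beta$. We may therefore sum over $j$ with the weights (6). The mean contribution of the near consumers is

$$-\big(F(h)-h\big)b^\circ+o(A).$$

Each exceptional consumer has a mean projected purchase of norm at most $S$. Given the sizes and $b^\circ$, the purchases of the near and exceptional consumers are independent. Their total contribution deviates from its mean by $O\big((LN\sqrt P)^{1/2}/N\big)=o(A)$.

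It remains to bound the component along $\mathbf 1$. Consumers with $|\kappa_i-m|\le\eta$ change size by at most the range of their sizes, whose mean is at most $C\sqrt P$. The other consumers who are not far change size by at most $L$. Hence

$$\sqrt P\,|d(x^\circ)-d^\circ|\le\frac{C\omega(\eta)+o(1)}{\sqrt P}+O(L^2/P).$$

Inserting these estimates in (15) gives

$$|\Pi D^*-hb^\circ|\le\big(|F(h)-1|+C\omega(\eta)+o(1)\big)A.\tag{16}$$

For $\beta<1$, choose $h$ with $F(h)=1$ and let $\eta\downarrow0$. For $\beta=1$, let $h\downarrow0$ as well. This proves our second result.

**Theorem 2.** *Let $N/N_c\to\beta\in(0,1]$ and assume (T3). Then $NH/\sigma^2\to h^2$ in probability, where $h$ is the unique root of $F(h)=1$ if $\beta<1$, and $h=0$ if $\beta=1$.*

For a common threshold with $|\kappa|>e_S$ one has $m=e_S\operatorname{sign}\kappa$. The terms $j\neq0$ of the theta function then describe consumers who accept a slightly worse size in order to visit cheaper sellers.

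Under (T2), or for thresholds drawn independently from a fixed bounded density, (T3) holds along subsequences with $\nu$ carried by $\pm\infty$. Only the term $j=0$ survives, and

$$\frac{NH}{\sigma^2}\to(1-\sqrt\beta)_+^2.\tag{17}$$

## 5. Fluctuations

Let $N/N_c\to\beta\in(0,\infty)$. Assume either (T2), or (T1) together with $\beta>1$. We first show that only the flexible consumers matter at late times.

If $\beta>1$, then $D^*=d_0\mathbf 1$ whp. If $\beta\le1$, then (9) and (16) give $\Pi D^*=(1-\sqrt\beta)b+o(A)$. In that case (10) and $|u_{ig}|\le\sqrt P$ imply that $u_{ig}\cdot\Pi D^*=o(1)$ uniformly. Under (T2) this cannot compensate even one unit of size. In both cases, Lemma 1 shows that every consumer with $k_i\ne d_0$ eventually buys only bundles of her favored extreme size. In particular, the rigid consumers freeze.

By (8) and (12), the residual consumers contribute $o(A)$ to $\Pi D(t)$, whatever they do.

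At late times the mean demand can vary only through the consumers with $k_i=d_0$. Let $Y_i$ be the range of consumer $i$'s sizes divided by $\sqrt P$. These variables are independent, with bounded second moments. Group the consumers by threshold. The squares of the centered group sums of the $Y_i$ have total expectation $O(N)$, so the largest centered sum is $O(\sqrt N)$. By (T1),

$$\sum_{i:\,k_i=d_0}Y_i=o(N/\sqrt P).$$

Thus the component of $D(t)$ along $\mathbf 1$ varies by $o(A)$ in norm.

Let $v(t)\in K$ be the average projected purchase of the flexible consumers. We have shown that, uniformly over all late days,

$$D(t)-D^*=\frac MN\big(v(t)-v_0\big)+o(A),\qquad v_0=-(\gamma-s)w,\qquad s=\gamma(1-\beta^{-1/2})_+.$$

The left side averages to zero, so long time averages of $v(t)$ equal $v_0+o(1)$. For any center $z$ of bounded norm, it follows that

$$\frac{N\Delta}{\sigma^2}=\frac\beta{\gamma^2}\Big(\limsup_{T\to\infty}\frac1T\sum_{t<T}|v(t)-z|^2-|v_0-z|^2\Big)+o(1).\tag{18}$$

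Take $z=(C_1-\gamma)w$. By Lemma 3(ii), the bracket is at most $C_1^2-(C_1-s)^2+o(1)\le2C_1s+o(1)$.

For a lower bound, let $\beta>1$ and take flat initial conditions. Put $W(t)=\sum_{t'<t}\Pi D(t')$. The utility difference between a flexible consumer's two bundles is $-(u_i-u_i')\cdot W(t)/P$. On a late day there are two possibilities.

- If $W(t)\ne0$, then $v(t)$ minimizes $W(t)\cdot v$ over $K$, and so lies on the boundary of $K$.
- If $W(t)=0$, then $v(t)=M^{-1}\sum u_i=o(1)$, and $W(t+1)=b+o(A)\ne0$. This happens on at most half of the days.

Suppose that $s\le c_1/2$, and take $z=-(\gamma-c_1)w$. In both cases $|v(t)-z|\ge c_1-o(1)$, by Lemma 3(i) and $c_1\le\gamma/2$. The bracket in (18) is then at least $c_1^2-(c_1-s)^2-o(1)\ge c_1s-o(1)$.

Suppose that $s>c_1/2$, and take $z=v_0$. The ball of radius $c_1/2-o(1)$ about $v_0$ lies in $K$, so the bracket is at least $c_1^2/8-o(1)$.

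Finally, $\beta s/\gamma=\beta-\sqrt\beta$ lies between $(\beta-1)/2$ and $\beta-1$. We have obtained the following.

**Theorem 3.** *Let $N/N_c\to\beta\in(0,\infty)$. Assume (T2), or (T1) and $\beta>1$. Then whp, for all initial utilities, all but a fraction at most $(1+o(1))f_P$ of the consumers eventually keep one bundle, and*

$$N\Delta/\sigma^2\le C(\beta-1)_++o(1).$$

*For flat initial conditions, also $N\Delta/\sigma^2\ge c(\beta-1)_+-o(1)$. The constants do not depend on $\beta$.*

With the correct common threshold and flat initial conditions, the same quantity is found in [1,2] to grow like $N/P$. At our populations this is larger by a factor of order $P$. Theorem 3 applies as soon as the thresholds are distinct, however small their differences.

The constant can be found if, as in [1], the large-system limit precedes the time average. Assume (T2) and flat initial conditions, and let $\sqrt\beta>1$ be irrational. Choose unit vectors $e,z_1\in\mathbb R^2$ with $e\cdot z_1=1/S$, and define

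$$z_{t+1}=z_t+e-\sqrt\beta\,\frac{z_t}{|z_t|}.\tag{19}$$

This orbit never meets the origin. Its component orthogonal to $e$ is multiplied by $1-\sqrt\beta/|z_t|$ at each step, so its first point on the axis $\mathbb Re$, if there is one, is $e$. Later points have the form $(n_1+n_2\sqrt\beta)e$, with integers $n_1\ge1$ and $n_2$. Moreover $|z_{t+1}|\le\big||z_t|-\sqrt\beta\big|+1$, so $|z_t|\le1+\sqrt\beta$ for all $t$.

Let $b'$ be the imbalance of the rigid consumers' first bundles. By (9), $\Pi D(0)=b'+o(A)$ and $b\cdot b'\sim A^2/S$. The linear map $\mathcal L$ defined by $\mathcal Le=b$ and $\mathcal Lz_1=b'$ therefore multiplies lengths by $(1+o(1))A$. We claim that, for each fixed $t\ge1$,

$$W(t)=\mathcal Lz_t+o(A).\tag{20}$$

This holds for $t=1$. Suppose that it holds at $t$. Then $u_{ig}\cdot W(t)=o(1)$ uniformly, by (10), and all earlier mean demands are $p+O(P^{-1/2})$. By (T2), every consumer buys her favored extreme size on day $t$. The mean demand on that day is therefore exactly $d_0$.

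The direction $y=\mathcal Lz_t/|\mathcal Lz_t|$ is spread and, given the sizes, independent of the flexible consumers' bundles. If these consumers responded to $y$, their average projected purchase would be $-\gamma y+o(1)$, by (11) and $M/P\to\infty$.

They actually respond to $y'=W(t)/|W(t)|=y+o(1)$. With $a_i=u_i-u_i'$, the two choices can differ only if $|a_i\cdot y|\le\eta$ or $|a_i\cdot(y'-y)|\ge\eta$. Lemma 2 and the matrix norm bound before (8) limit the number of such consumers to $(C\eta+o(1))M$. Since $\eta$ is arbitrary, (8) shows that their effect on $v(t)$ is $o(1)$. Hence

$$\Pi D(t)=b-Ry+o(A)=\mathcal L(z_{t+1}-z_t)+o(A),$$

which proves (20) at $t+1$.

By (19), $|z_{t+1}-z_t-e|^2=\beta$. Equivalently,

$$|z_{t+1}-z_t|^2=\beta-1+2e\cdot(z_{t+1}-z_t).$$

The last term telescopes, and we reach our final result.

**Theorem 4.** *Assume (T2) and flat initial conditions. Let $N/N_c\to\beta>1$, with $\sqrt\beta$ irrational. For each fixed $T$,*

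$$\frac N{\sigma^2PT}\sum_{t=1}^T|D(t)-D^*|^2\longrightarrow\beta-1+\frac2T\,e\cdot(z_{T+1}-z_1)$$

*in probability. The right side tends to $\beta-1$ as $T\to\infty$.*

## 6. Conclusions

The consumers of this economy can equalize prices without agreeing on the normal price and without knowing it. The cost is a population of order $P^2$ instead of $P$. Equation (1) says that the required number of consumers per seller is $4\pi/e_S^2$ times the variance of the size of a bundle. A wider choice helps only slowly, since $e_S^2\sim2\log S$ for large $S$.

The economy that results is much quieter than the correctly informed one with flat initial conditions. Under (T2), both $H$ and $\Delta$ are $o(1/N)$ at the critical population, for all initial conditions. Almost every consumer is then loyal to one set of sellers. Stable trading relationships, which are associated in [1] with the inefficient phase, here persist in the efficient one.

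Two quantities remain undetermined. When the time average is taken before $P\to\infty$, we have found the fluctuations above $N_c$ only up to constant factors. When the rescaled thresholds have a positive density at the price level $m$, Theorem 1 still locates the transition for distinct thresholds, but Theorem 2 does not give the size of $H$ below it.
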